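# An exact growth criterion for secure distributed optimal coordination of nonlinear cyber-physical systems under $L^p$ attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the nonlinearities of a cyber-physical system may grow if distributed optimal coordination (DOC) is to survive attacks of finite but unknown $L^p$ norm, $1<p<\infty$, on all sensors, actuators, commands and links. The costs are convex and differentiable, their sum has a minimizer, and the network is undirected and connected. The subsystems are uncertain strict-feedback systems with known constant input matrices and known growth envelopes. Each measures its output and an arbitrary subset of its other states. The sensors cut the state into blocks, and growth inside a block is described by a rate function $\gamma$ satisfying a doubling condition. Such a class of systems admits secure DOC if and only if $\int^\infty s^{p-1}\gamma(s)^{-1}ds=\infty$ for every block, however fast the nonlinearities grow in the states of earlier blocks. When the integrals diverge, a finite-dimensional adaptive controller achieves exact optimal consensus with bounded states and inputs. When one converges, the class contains a plant that an undetectable attack drives to infinity in finite time under every causal architecture. All critical exponents for polynomial growth follow, for every sensor placement.

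## 1 Introduction

In a cyber-physical system (CPS), a network of decision-making agents commands a group of physical plants. Distributed optimal coordination (DOC) asks the outputs of the plants to agree on a minimizer of the sum of the agents' costs. It combines distributed optimization [2,3] with the control of uncertain dynamics, and every signal exchanged between these parts can be attacked.

An and Yang [1] proposed a secure DOC architecture for parametric strict-feedback systems. Their security argument has two steps: an attack that evades diagnosis is square integrable, and a square-integrable attack cannot destroy convergence. Their attack acts on the output reported to the cyber layer, while the local controller uses the true state. They leave attacks on commands and on inter-agent links aside. A spoofed sensor, however, also misleads the local controller. This raises a basic question about the second step. *For which nonlinear systems can attacks of finite energy be made harmless, if the controller has no trustworthy signal?*

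Robust nonlinear control answers neighboring questions. Freeman and Kokotović [4] made strict-feedback systems robust to *bounded* state measurement errors without growth restrictions; see [5,6] for the limits of this property in other classes. An error of finite energy need not be bounded. For exact output measurements, Mazenc, Praly and Dayawansa [7] showed that an unobservable finite escape prevents global stabilization. Homogeneous designs [8,9] handle polynomial growth with known bounds, and dynamic-gain designs [10,11] handle linear growth in the unmeasured states with an output-dependent or unknown rate. In CPS security, stealthy attacks have been constructed from incremental instability [12], and their impact on a given polynomial system has been bounded [13]. Critical growth exponents are also known in discrete-time adaptive control [14,15], where the obstacle is parameter uncertainty. To our knowledge, no necessary and sufficient growth condition has been published for the question above.

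This paper gives such a condition for every $p\in(1,\infty)$ and every sensor placement that includes the output. It concerns classes of strict-feedback systems defined by growth envelopes (Assumption 3). There are three contributions.

The first is a secure DOC algorithm for every class that passes an integral test. All channels may be attacked at once by unbounded $L^p$ signals. No bound on their norms, on the parameters or on the initial state is known. The difficulty is that a false measurement can turn the controller's own high gain against the plant, so the state may outrun the gain. We use a Lyapunov function whose time scale follows whichever of the two is ahead.

The second is a converse. If the test fails, one nonlinear term, placed anywhere in the offending block, defeats every causal controller and every detector. This remains true when the plant is known exactly and its initial state is known to any positive accuracy.

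The third is the resulting table of critical exponents. Within a block, the $i$th equation may grow in the $l$th state with exponent at most
$$
\frac{1+ip}{1+(l-1)p}.
$$
The endpoints are admissible simultaneously, and none of them can be raised.

## 2 Preliminaries

### 2.1 Notations

The exponent $p\in(1,\infty)$ is fixed, and $L^p=L^p[0,\infty)$ has norm $\|\cdot\|_p$. The Euclidean norm is $|\cdot|$, and $|\eta|_P=(\eta^TP\eta)^{1/2}$. For a list $z=(z_1,\dots,z_k)$ of vectors, $\|z\|=\max_i|z_i|$, with value zero for the empty list. The unit vectors are $\mathbf e_i$, and $A_h$ is the $h\times h$ matrix with ones on the superdiagonal and zeros elsewhere. Matrices act on lists of vectors in $\mathbb R^m$ through their Kronecker product with $I_m$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

### 2.2 Graph theory

The $N$ agents communicate over an undirected graph with weights $w_{ji}=w_{ij}\ge0$, neighbor sets $\mathbf N_j$ and Laplacian $\mathcal L$. If the graph is connected, the kernel of $\mathcal L$ consists of the consensus vectors, and its range consists of the lists with zero sum.

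### 2.3 A matrix lemma

The following lemma is essentially due to Praly and Jiang [10]. A proof is included in Appendix I.

**Lemma 1.** For every $h\ge1$ and $\kappa>0$ there are $\ell\in\mathbb R^{h+1}$, $k\in\mathbb R^h$ and a symmetric $P\ge I$ such that
$$
P\mathcal A+\mathcal A^TP<0,\qquad PD+DP\ge-P/\kappa, \tag{1}
$$
where $\bar\ell=(\ell_1,\dots,\ell_h)^T$ and
$$
\mathcal A=\begin{bmatrix}A_{h+1}-\ell\mathbf e_1^T&0\\ \bar\ell\mathbf e_1^T&A_h-\mathbf e_hk^T\end{bmatrix},\qquad D=\mathrm{diag}(0,1,\dots,h,\,0,1,\dots,h-1).
$$

## 3 DOC architecture

Subsystem $j$ consists of a decision-making agent with a private cost $g^{(j)}:\mathbb R^m\to\mathbb R$, a local controller and a plant. The superscript $(j)$ is omitted when only one subsystem is discussed. The plant is
$$
\dot x_i=x_{i+1}+f_i(x_1,\dots,x_i),\quad i=1,\dots,n,\qquad x_{n+1}:=\beta u+a_u. \tag{2}
$$
Here $x_i,u\in\mathbb R^m$, the constant matrix $\beta$ is known and invertible, the $f_i$ are unknown, and $a_u$ is an actuator attack. Different subsystems may have different orders and nonlinearities.

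Sensors are placed at indices $1=\iota_1<\dots<\iota_{n_s}\le n$. Put $\iota_{n_s+1}=n+1$. The $b$th *block* has length $h_b=\iota_{b+1}-\iota_b$. We write $x_{b,i}=x_{\iota_b+i-1}$ and $f_{b,i}=f_{\iota_b+i-1}$, and let $z_b=(x_1,\dots,x_{\iota_b-1})$ collect the states of the earlier blocks. The only measurements available to the controller are
$$
y_b=x_{b,1}+a_b,\qquad b=1,\dots,n_s.
$$
State feedback is the case $n_s=n$, and output feedback is the case $n_s=1$.

The agent sends a command $r$, and the controller receives $r+a_c$. Every message between agents also suffers an additive attack, which may differ from one recipient to another. The attacker may know all models, states and inputs. An *$L^p$ attack* is one in which all these attack signals belong to $L^p$.

An *architecture* is any collection of causal rules that turn received signals into inputs, commands, messages and alarms. The rules may be time-varying, discontinuous or infinite-dimensional.

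**Objective of this paper.** Decide when there is an architecture that achieves *secure DOC*. This means that the following hold for all admissible plants, all initial states and all $L^p$ attacks.

1. **Boundedness:** closed-loop solutions exist on $[0,\infty)$, and the plant states are bounded.
2. **Optimality:** all true outputs $x_1^{(j)}(t)$ converge to one minimizer of $\sum_jg^{(j)}$.

**Assumption 1.** Each $g^{(j)}$ is convex and differentiable, and their sum has a minimizer.

**Assumption 2.** The graph is undirected and connected.

**Assumption 3.** For each subsystem, the designer knows a constant $\kappa\ge p$, a continuous nondecreasing $F:[0,\infty)\to[1,\infty)$, and $C^1$ functions $\gamma_b:[0,\infty)\to[1,\infty)$ with $0\le s\gamma_b'(s)\le\kappa\gamma_b(s)$. For some unknown $c\ge0$:

(a) for every $R$, $f_i$ is Lipschitz with constant $F(c+R)$, with respect to $\|\cdot\|$, on the set $\|(x_1,\dots,x_i)\|\le R$;

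(b) for every block $b$, every $i\le h_b$ and every $s\ge1$,
$$
|x_{b,l}|\le s\gamma_b(s)^{l-1}\ \text{ for all }l\le i\quad\Longrightarrow\quad|f_{b,i}|\le F(c+\|z_b\|)\,s\gamma_b(s)^i. \tag{3}
$$

**Remark 1.** Part (a) holds for the parametric form $f_i=\varphi_i(x_1,\dots,x_i)\theta$ of [1] whenever the $\varphi_i$ are known and $C^1$; take $c=|\theta|$. Since $F$ is arbitrary, growth in the states of earlier blocks is unrestricted. Part (b) says that a block whose measured state has size $s$ evolves at a rate of order at most $\gamma_b(s)$. The bound on $\gamma_b'$ gives the doubling property
$$
\gamma_b(As)\le A^\kappa\gamma_b(s),\qquad A\ge1. \tag{4}
$$

The condition that decides the problem is
$$
\int_1^\infty\frac{s^{p-1}}{\gamma_b(s)}\,ds=\infty\qquad\text{for every block }b. \tag{5}
$$

**Remark 2.** A measured state can grow from $s$ to $2s$ in time of order $1/\gamma_b(s)$. Hiding this motion adds about $s^p/\gamma_b(s)$ to $\int|a_b|^p$. Condition (5) says that hiding all successive doublings has infinite cost.

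Section 4 proves that (5) is sufficient, and Section 5 proves that it is necessary. Section 6 treats attacks of infinite norm on duplicated channels. No result of [1] is used in the proofs.

## 4 Secure DOC under $L^p$ attacks

### 4.1 DOC control algorithm

**Optimization module.** Let $\tilde r^{(ji)}$ and $\tilde v^{(ji)}$ be the corrupted copies of $r^{(i)}$ and $v^{(i)}$ received by agent $j$. The agent runs the saddle-point flow of [2,3] with a decreasing gain:
$$
\begin{aligned}
(1+t)\dot r^{(j)}&=-\nabla g^{(j)}(r^{(j)})-\sum_{i\in\mathbf N_j}w_{ji}\big(r^{(j)}-\tilde r^{(ji)}+v^{(j)}-\tilde v^{(ji)}\big),\\
(1+t)\dot v^{(j)}&=\sum_{i\in\mathbf N_j}w_{ji}\big(r^{(j)}-\tilde r^{(ji)}\big).
\end{aligned} \tag{6}
$$

**Control module.** Each block has an extended state observer [16] and supplies the reference $r_{b+1}$ of the next block. Put $r_1=r$, $\tilde r_1=r+a_c$, and $\tilde r_b=r_b$ for $b\ge2$. For block $b$, write $h=h_b$, take $\ell,k,P$ from Lemma 1, and set
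$$
\begin{aligned}
\rho_b&=y_b-\tilde r_b-\chi_{b,1},\\
\dot\chi_{b,i}&=\chi_{b,i+1}+\ell_iL_b^i\rho_b,\qquad 1\le i<h,\\
\dot\chi_{b,h}&=\chi_{b,h+1}+r_{b+1}+\ell_hL_b^h\rho_b,\\
\dot\chi_{b,h+1}&=\ell_{h+1}L_b^{h+1}\rho_b,\\
r_{b+1}&=-\chi_{b,h+1}-\sum_{i=1}^hk_iL_b^{h+1-i}\chi_{b,i}.
\end{aligned} \tag{7}
$$
The input is $u=\beta^{-1}r_{n_s+1}$. All gains $L_b=L_b(\sigma)$ depend on one scalar, with update law
$$
\dot\sigma=\sum_{b=1}^{n_s}\Big(|\rho_b|^p+\sum_{i=1}^{h_b}|L_b^{1-i}\chi_{b,i}|^p\Big). \tag{8}
$$
The controller states start at zero. Driving a gain by accumulated output energy goes back to Willems and Byrnes [17]. The essential choice here is the schedule $L_b(\cdot)$.

**Gain schedules.** Assume (5), and define
$$
\Gamma_b(s)=\gamma_b(s)+s^p,\qquad \Psi_b(s)=\int_0^s\frac{\xi^p\,\Gamma_b'(\xi)}{\Gamma_b(\xi)^2}\,d\xi.
$$
Then $s\Gamma_b'\le\kappa\Gamma_b$, and $\Gamma_b$ also satisfies (5). The latter is clear if $\gamma_b(s)\ge s^p$ for all large $s$. Otherwise there are arbitrarily large $s_0$ with $\Gamma_b(s_0)\le2s_0^p$, and each interval $[s_0/2,s_0]$ contributes at least $(1-2^{-p})/(2p)$ to the integral. Integration by parts gives
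$$
\Psi_b(s)\ge p\int_0^s\frac{\xi^{p-1}}{\Gamma_b(\xi)}\,d\xi-1.
$$
Thus $\Psi_b$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$.

Algorithm 1 uses constants $\varepsilon\in(0,1]$ and $C_0,C_1\ge1$, which are fixed in Appendix III. They depend only on $n,p,\kappa$ and the matrices of Lemma 1.

> **Algorithm 1: gain schedules.** All quantities are functions of $\tau\ge0$. Start with $B_1(\tau)=1+2\tau$. For $b=1,\dots,n_s$:
>
> 1. Put $\Lambda_b=7\varepsilon^{-1}B_bF(4B_b)\gamma_b(2B_b)^n$. Choose a nondecreasing $C^1$ function $G_b\ge\Lambda_b(4\Lambda_b^n)^\kappa$.
> 2. Put $S_b(\tau)=\Psi_b^{-1}\big(1+p(C_0+1)\int_0^\tau G_b\big)$ and $L_b=G_b\Gamma_b(S_b)$.
> 3. Define $R_b(\tau)$ by
> $$\int_0^{R_b(\tau)}\frac{\xi^{p-1}\,d\xi}{\max\{L_b(\tau),G_b(\tau)\Gamma_b(\xi)\}}=4nC_0\tau.$$
> 4. Put $H_b=L_b+G_b\Gamma_b(R_b)+\max_{[0,\tau]}L_b'+\sum_{b'\le b}R_{b'}$ and $B_{b+1}=C_1B_bH_b^{2n+1}$.

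Condition (5) makes Steps 2 and 3 solvable for every $\tau$. All the functions constructed are continuous and nondecreasing, and $L_b\ge1$ is $C^1$.

### 4.2 Convergence analysis

The cyber layer is covered by the next lemma, which is proved in Appendix II.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let the link attacks belong to $L^p$. Then the solution of (6) is bounded, $\dot r^{(j)}\in L^p$, and all $r^{(j)}(t)$ converge to one minimizer of $\sum_jg^{(j)}$.

The main step concerns the physical layer. Its proof is in Appendix III.

**Theorem 1.** Let plant (2) satisfy Assumption 3 and (5), and apply (7)–(8) with Algorithm 1. Suppose that $r$ is bounded and locally absolutely continuous, and that $\dot r,a_c,a_u,a_1,\dots,a_{n_s}\in L^p$. Then, for every initial plant state, the solution exists on $[0,\infty)$, the signals $x,\chi,\sigma,u$ are bounded, and
$$
x_1-r\in L^p,\qquad \lim_{t\to\infty}\big(x_1(t)-r(t)\big)=0.
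$$

**Remark 3.** The optimizer (6) does not read the physical outputs. An arbitrary attack on the channel considered in [1] therefore has no effect. Likewise, an attack of infinite norm on one plant cannot propagate to another.

**Remark 4.** The controller does not decide whether a large residual comes from the attacker or from insufficient gain. It raises the gain in both cases. The proof shows that, beyond some unknown value of $\sigma$, each further increase of $\sigma$ is paid for by a decrease of a Lyapunov function or by the $L^p$ inputs.

## 5 Undetectable attacks

### 5.1 Finite escape under an $L^p$ attack

The attack below shows the controller another trajectory of the same plant, as in [12]. It turns the unobservable escape of [7] into an escape that can be hidden at finite cost.

**Theorem 2.** Let $\gamma=\gamma_b$ be as in Assumption 3, and suppose that $\int_1^\infty s^{p-1}\gamma(s)^{-1}ds<\infty$. Fix any $1\le l\le i\le h_b$. There is a plant satisfying Assumption 3 for some $F$, whose only nonzero nonlinearity is a $C^1$ function $f_{b,i}(x_{b,l})$, and there is a constant $E_*<\infty$, with the following property.

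Take any architecture that has an attack-free solution on $[0,\infty)$, with state $x^\circ$ for this plant. For every $\delta_0>0$ there are an initial state at distance $\delta_0$ from $x^\circ(0)$, an attack on sensors $1,\dots,b$ alone, and a corresponding closed-loop solution such that:

(a) $\sum_{b'\le b}\|a_{b'}\|_p^p\le E_*$, and this sum tends to zero as $\delta_0\to\infty$;

(b) the plant state tends to infinity at a finite time $T$;

(c) on $[0,T)$, every signal received in the CPS equals its attack-free counterpart.

**Proof.** We use only the first coordinate of $\mathbb R^m$, so let $m=1$. Put $d=i-l+1$. Define a continuous nondecreasing function $\phi\ge1$ and the nonlinearity $\psi$ by
$$
\phi\big(s\gamma(s)^{l-1}\big)=\gamma(s)^d\quad(s\ge0),\qquad \psi(x)=\int_0^x\phi(|\xi|)\,d\xi.
$$
Let $f_{b,i}=\psi(x_{b,l})$. Assumption 3 holds with $c=0$ and $F=\phi$. At least half of any interval of length $\delta$ lies outside $(-\delta/4,\delta/4)$. Hence
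$$
\psi(x+\delta)-\psi(x)\ge\tfrac12\delta\,\phi(\delta/4)\qquad(x\in\mathbb R,\ \delta\ge0). \tag{9}
$$

Add $\delta_0$ to $x^\circ_{b,l}(0)$, and apply the input of the attack-free run. The states after $x_{b,i}$ in the chain are unchanged. The differences $\delta_\alpha=x_{b,\alpha}-x^\circ_{b,\alpha}$, $1\le\alpha\le i$, satisfy
$$
\dot\delta_\alpha=\delta_{\alpha+1}\quad(\alpha<i),\qquad \dot\delta_i=\psi(x^\circ_{b,l}+\delta_l)-\psi(x^\circ_{b,l}).
$$
The differences in earlier blocks are iterated integrals of $\delta_1$. By (9), all differences are nonnegative and nondecreasing.

Suppose that $\delta_l(t_0)=Y\ge4s\gamma(s)^{l-1}$. Taylor's formula and (9) give, as long as the solution exists,
$$
\delta_l(t_0+t)\ge Y+\frac Y2\,\frac{\gamma(s)^dt^d}{d!}.
$$
Thus $\delta_l$ doubles within time $2d/\gamma(s)$.

For $k\in\mathbb Z$, put $Y_k=4\cdot2^k\gamma(2^k)^{l-1}$, and let $I_k$ be the time interval on which $Y_k\le\delta_l<Y_{k+1}$. In the rest of this proof, $C$ depends only on $n,p,\kappa$. By (4), $Y_{k+1}\le2^{1+n\kappa}Y_k$. The length of $I_k$ therefore satisfies
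$$
|I_k|\le C/\gamma(2^k). \tag{10}
$$
These intervals are empty below an index $k_0$, and $k_0\to\infty$ as $\delta_0\to\infty$. Convergence of the integral, together with $\gamma\ge1$, gives
$$
\sum_{k\in\mathbb Z}2^{kp}/\gamma(2^k)<\infty. \tag{11}
$$
In particular, the existence time $T=\sum_{k\ge k_0}|I_k|$ is finite. The solution can be continued as long as $\delta_l$ is bounded, so $\delta_l\to\infty$ at $T$.

We claim that $\delta_\alpha\le C2^k\gamma(2^k)^{\alpha-1}$ on $I_k$ for $1\le\alpha\le l$. This holds for $\alpha=l$. If it holds for some $\alpha\ge2$, then (10) gives, on $I_k$,
$$
\delta_{\alpha-1}(t)=\int_0^t\delta_\alpha\le C\sum_{k'\le k}2^{k'}\gamma(2^{k'})^{\alpha-2}\le2C\,2^k\gamma(2^k)^{\alpha-2}.
$$
This proves the claim, and so $\delta_1\le C2^k$ on $I_k$. Since $|I_k|\le C$, the same summation bounds all differences in earlier blocks by $C2^k$.

For $b'\le b$, choose $a_{b'}=x^\circ_{b',1}-x_{b',1}$ on $[0,T)$ and zero afterwards. Then
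$$
\sum_{b'\le b}\|a_{b'}\|_p^p\le C\sum_{k\ge k_0}2^{kp}/\gamma(2^k),
$$
and (a) follows from (11). All sensors now return their attack-free values. By causality, the attack-free inputs and messages, together with the perturbed plant trajectory, form a closed-loop solution on $[0,T)$. This proves (b) and (c). ∎

**Remark 5.** By (c), a detector that is silent in the attack-free run stays silent until the escape. The constant $E_*$ depends neither on the architecture nor on $\delta_0$. If $b=1$, only the output sensor is attacked.

### 5.2 The exact criterion

**Theorem 3.** Let Assumptions 1 and 2 hold. Fix $p\in(1,\infty)$ and, for each subsystem, a sensor placement and rate functions as in Assumption 3. The following statements are equivalent.

(i) For every choice of the envelopes $F$, some architecture achieves secure DOC for all plants satisfying Assumption 3.

(ii) Condition (5) holds in every subsystem.

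When they hold, (6)–(8) achieves secure DOC with bounded inputs and bounded controller states.

**Proof.** Under (ii), Lemma 2 provides commands that satisfy the hypotheses of Theorem 1 and converge to a common minimizer. Theorem 1 then gives (i) and the last assertion. If (ii) fails, take the plant of Theorem 2 in the offending subsystem, and $f_i=0$ in the others. An architecture either has no global attack-free solution or admits a finite escape under an $L^p$ attack. In both cases it fails to achieve secure DOC. ∎

**Corollary 1.** In Theorem 3, replace Assumption 3(b) by
$$
|f_{b,i}|\le F(c+\|z_b\|)\Big(1+\sum_{l=1}^i|x_{b,l}|^{q_{b,i,l}}\Big)
$$
with given exponents $q_{b,i,l}\ge0$. Then (i) holds if and only if, in every subsystem,
$$
q_{b,i,l}\le\frac{1+ip}{1+(l-1)p}\qquad\text{for all }b\text{ and all }1\le l\le i\le h_b. \tag{12}
$$

**Proof.** Suppose (12) holds, and take $\gamma_b(s)=(1+s)^p$, which satisfies (5). Under the premise of (3),
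$$
|x_{b,l}|^{q_{b,i,l}}\le(1+s)^{1+ip}\le2s\gamma_b(s)^i.
$$
So (3) holds with $(2n+1)F$ in place of $F$.

Suppose instead that (12) fails at $(b,i,l)$. Choose $p_1>p$ such that $q:=(1+ip_1)/(1+(l-1)p_1)\le q_{b,i,l}$. Apply Theorem 2 with $\gamma(s)=(1+s)^{p_1}$. Its nonlinearity satisfies $|\psi(x)|\le C(1+|x|^q)$, so its plant belongs to the class for a suitable $F$. ∎

**Remark 6.** Under state feedback, (12) only requires $f_i$ to have degree at most $1+p$ in $x_i$. Under output feedback, the bound for $i=l=n\ge2$ tends to $n/(n-1)$ as $p\to\infty$. This is the exponent in the counterexample of [7] for exact measurements.

## 6 Secure countermeasure against arbitrary attacks

Theorem 3 supplies the second step of the security argument of [1] for attacks inside the control loop. With duplicated channels, a simple residual supplies the first step.

Suppose every sensor, command and link signal is delivered twice. Both copies have errors that are locally in $L^p$, and at least one error has $L^p$ norm at most a known number $N_0$. The receiver does not know which. It uses the first copy, and raises an alarm when the $L^p[0,t]$ norm of the difference between the copies exceeds $2N_0$.

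**Corollary 2.** In this setting, let Assumptions 1–3 and (5) hold, let the actuator attacks belong to $L^p$, and apply (6)–(8).

(a) **Isolation:** a pair whose two errors have norms at most $N_0$ never raises an alarm, whatever happens on other channels.

(b) **Convergence:** if no alarm is raised, all states and inputs are bounded, and the outputs converge to one minimizer of $\sum_jg^{(j)}$.

**Proof.** The difference between the copies equals the difference between their errors, which gives (a). Without an alarm, every copy in use has an error of norm at most $3N_0$ on the interval of existence. Extend these errors by zero if that interval is finite, and apply Theorem 3. ∎

## 7 Example

Consider vehicles with position $x_1\in\mathbb R^3$, velocity $x_2\in\mathbb R^3$ and dynamics
$$
\dot x_1=x_2+\theta_1,\qquad \dot x_2=\beta u+a_u+\theta_2x_2+\theta_3|x_2|x_2+\varphi(x_1)\theta_4.
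$$
The $\theta_i$ are unknown, and $\varphi$ is a known $C^1$ function. Let $p=2$.

If both position and velocity are measured, there are two blocks of length one. The second equation is quadratic in $x_2$, while (12) permits degree three. Secure DOC is therefore achievable for every $\varphi$, even though both sensors are attacked.

If only position is measured, there is one block of length two. The second equation may then have degree at most $5$ in $x_1$ and $5/3$ in $x_2$. The class with quadratic growth in velocity can no longer be secured. Thus an additional sensor can make the problem solvable even when that sensor is itself attacked. The negative statement concerns the class, and it does not exclude a design that uses the dissipative sign of physical drag.

The criterion also separates rates with the same exponent. The rate $(1+s)^p\ln(e+s)$ satisfies (5), whereas $(1+s)^p\ln^{1+\delta}(e+s)$ violates it for every $\delta>0$.

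## 8 Conclusions

For the strict-feedback classes of Assumption 3, one integral per sensor decides whether DOC can be secured against all $L^p$ attacks. If every integral diverges, a controller with one scalar adaptation per subsystem achieves exact optimal consensus. If one converges, no causal control or diagnosis prevents finite escape throughout the class. The gain schedules were chosen to prove solvability and are very conservative. Moderate gains, persistent noise and unknown input matrices are not treated here.

## Appendix I

**Proof of Lemma 1.** Consider the scalar chain $\dot x_i=x_{i+1}$, $i\le h$, with input $x_{h+1}$. For $\theta\ge1$, put
$$
K_1=1,\qquad K_{l+1}=\theta^lK_l,\qquad \zeta_i=\sum_{l\le i}x_l/K_l.
$$
Choose the feedback $x_{h+1}=-k^Tx$ that makes $\zeta_{h+1}=0$. Then $\dot\zeta_i=\sum_{l\le i}\theta^l(\zeta_{l+1}-\zeta_l)$. Define $Q>0$ by $x^TQx=\sum_{i\le h}\theta^{-i}\zeta_i^2$. We obtain
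$$
\frac{d}{dt}x^TQx=-\zeta_1^2-\sum_{i=1}^h(\zeta_{i+1}-\zeta_i)^2+O(\theta^{-1})|\zeta|^2,
$$
which is negative definite for large $\theta$.

The matrix $D_h=\mathrm{diag}(0,\dots,h-1)$ acts by $\zeta_i\mapsto(i-1)\zeta_i-\sum_{l<i}\zeta_l$. In the $Q$-orthonormal coordinates $\theta^{-i/2}\zeta_i$, it is therefore $D_h+O(\theta^{-1/2})$. For large $\theta$,
$$
-Q/\kappa\le QD_h+D_hQ\le(2h-2+1/\kappa)Q. \tag{13}
$$

Let $k',Q'$ be the corresponding objects in dimension $h+1$, and let $\Pi$ reverse the coordinates. Put $\ell=\Pi k'$ and $P_o=\Pi Q'^{-1}\Pi$. Then
$$
A_{h+1}-\ell\mathbf e_1^T=\Pi(A_{h+1}-\mathbf e_{h+1}k'^T)^T\Pi,\qquad D_{h+1}=\Pi(hI-D_{h+1})\Pi.
$$
Hence $P_o$ is a strict Lyapunov matrix for $A_{h+1}-\ell\mathbf e_1^T$. The upper bound in (13) for $Q'$ gives $P_oD_{h+1}+D_{h+1}P_o\ge-P_o/\kappa$. Since $\mathcal A$ is block triangular, $P=\mathrm{diag}(MP_o,Q)$ satisfies (1) for large $M$. Rescaling gives $P\ge I$. ∎

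## Appendix II

**Proof of Lemma 2.** Stack the agents' variables into $Y=(r,v)$, and put $g(r)=\sum_jg^{(j)}(r^{(j)})$. Equation (6) reads
$$
(1+t)\dot Y=-\mathcal M(Y)+a,\qquad \mathcal M(r,v)=\big(\nabla g(r)+\mathcal Lr+\mathcal Lv,\ -\mathcal Lr\big),
$$
with $a\in L^p$. By Hölder's inequality, $a/(1+t)\in L^1$. The map $\mathcal M$ is continuous and monotone, so solutions exist locally and are unique forward in time.

By Assumptions 1 and 2, $\mathcal M$ has a zero. At every zero $Y^*=(r^*,v^*)$, the components of $r^*$ equal a common minimizer of $\sum_jg^{(j)}$. For any such $Y^*$,
$$
\frac{1+t}{2}\frac d{dt}|Y-Y^*|^2=-W(r)+(Y-Y^*)^Ta,
$$
where
$$
W(r)=(r-r^*)^T\big(\nabla g(r)-\nabla g(r^*)\big)+r^T\mathcal Lr\ge0.
$$
Consequently $\frac d{dt}|Y-Y^*|\le|a|/(1+t)$. It follows that $Y$ is bounded, $|Y-Y^*|$ converges, and $W(r)/(1+t)\in L^1$. Also $|\dot Y|\le(C+|a|)/(1+t)$, which belongs to $L^p$.

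Use the time $\tau=\ln(1+t)$, in which the perturbation and $W(r)$ are integrable. By the Arzelà–Ascoli theorem, some shifts $Y(\tau_k+\cdot)$ with $\tau_k\to\infty$ converge locally uniformly. Their limit is a bounded solution of $Y'=-\mathcal M(Y)$ along which $W=0$.

The equality $W(r)=0$ implies $\mathcal Lr=0$. By convexity, it also implies that $r$ minimizes $g(\cdot)-\nabla g(r^*)^T(\cdot)$, so $\nabla g(r)=\nabla g(r^*)$. Along the limiting solution, $v$ is therefore constant, and so is $r'$. Boundedness forces $r'=0$. Thus a zero of $\mathcal M$ is a cluster point of $Y$. The distance from $Y$ to that zero converges, so it converges to zero. ∎

## Appendix III

**Proof of Theorem 1.** The closed loop satisfies the Carathéodory conditions with locally integrable local Lipschitz constants. Let $[0,T)$ be its maximal interval of existence. In this proof, $C$ denotes constants that depend only on $n,p,\kappa$ and the matrices of Lemma 1.

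**Step 1: error dynamics.** Define the moving equilibrium
$$
x_1^*=r,\qquad x_{i+1}^*=-f_i(x_1^*,\dots,x_i^*),\quad i\le n.
$$
It is bounded; let $X^*=\sup_t\max_i|x_i^*(t)|$. By Assumption 3(a), each $|\dot x_i^*|$ is at most a constant multiple of $|\dot r|$. Therefore
$$
\omega:=|a_c|+|a_u|+\sum_b|a_b|+\sum_{i=1}^{n+1}|\dot x_i^*|\in L^p.
$$

Fix a block $b$, and omit its index where possible. Put $e_1=x_{b,1}-r_b$ and $e_i=x_{b,i}-x^*_{b,i}$ for $2\le i\le h$. Define
$$
o_i=e_i-\chi_i\ \ (i\le h),\qquad o_{h+1}=-x^*_{b,h+1}-\chi_{h+1},\qquad X_b=(o_1,\dots,o_{h+1},\chi_1,\dots,\chi_h).
$$
For $i\le h$, let $\Delta_i$ be the value of $f_{b,i}$ at $x$ minus its value at $x^*$. With $o_{h+2}=\Delta_{h+1}=0$, equations (2) and (7) give
$$
\dot o_i=o_{i+1}-\ell_iL^i\rho+\Delta_i+\upsilon_i+\mathbf 1_{\{i=h\}}d_b,\qquad i\le h+1. \tag{14}
$$
Here $\upsilon_1=-\dot r_b$, $\upsilon_i=-\dot x^*_{b,i}$ for $i\ge2$, and $d_b=x_{b,h+1}-r_{b+1}$. The signal $d_b$ is the error $e_1$ of the next block, or $a_u$ for the last block. By (7) and (8),
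$$
|\rho-o_1|\le\omega,\qquad |e_1|\le2\dot\sigma^{1/p}+\omega,\qquad |d_b|\le2\dot\sigma^{1/p}+\omega. \tag{15}
$$

**Step 2: the time scale.** For the analysis only, set
$$
\sigma_*=1+c+X^*+\|\omega\|_p^p+\sum_b\big(1+\|P_b\|^{p/2}|X_b(0)|^p\big),\qquad \bar\sigma=\max\{\sigma,\sigma_*\},
$$
where $\|P_b\|$ is the spectral norm. From now on, $L_b$ and $S_b$ are evaluated at $\sigma$, whereas $B_b,\Lambda_b,G_b,R_b,H_b$ are evaluated at $\bar\sigma$.

Define $\lambda=\lambda_b$, $\eta$ and $s=s_b$ by
$$
\lambda=\max\{L,\,G\Gamma(s)\},\qquad \eta=\lambda^{-D}X_b,\qquad s=|\eta|_P. \tag{16}
$$
An implicitly defined scale is also the basis of the implicit Lyapunov function method [18].

To see that (16) has a unique solution, suppose $X_b\ne0$, and put
$$
\vartheta=\frac{\eta^TPD\eta}{s^2}\in\Big[-\frac1{2\kappa},C\Big],\qquad \nu=\frac{s\Gamma'(s)}{\Gamma(s)}\in[0,\kappa].
$$
For fixed $X_b$, we have $\partial\ln s/\partial\ln\lambda=-\vartheta$. As a function of $\ln\lambda$, the difference $\ln\lambda-\ln\max\{L,G\Gamma(s)\}$ therefore has slope $1$ or $1+\vartheta\nu$, and
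$$
\tfrac12\le1+\vartheta\nu\le C. \tag{17}
$$
If $X_b=0$, the slope is $1$. So $\lambda$ is unique and locally Lipschitz in $(X_b,L,G)$. In particular, $\lambda$ and $s$ are locally absolutely continuous in time.

Let $\mathbb I_b=1$ if $\lambda_b>L_b$, and $\mathbb I_b=0$ otherwise. Thus $\mathbb I_b=1$ when the gain in use is below the scale that the state requires. Put $Z_b=\max_{b'\le b}s_{b'}$ and $Z_0=0$.

We prove by induction on $b$ that, on $[0,T)$,
$$
\begin{aligned}
1+c+X^*+\|z_b\|+|r_b|&\le B_b,\\
\|z_b-z_b^*\|+|r_b-x^*_{b,1}|&\le B_bZ_{b-1},\\
|\dot r_b|&\le B_b(Z_{b-1}+\omega+\dot\sigma).
\end{aligned} \tag{18}
$$
For $b=1$, this follows from $r_1=x_1^*$ and $B_1\ge2\sigma_*$. Steps 3–5 assume (18) for all blocks up to $b$.

**Step 3: domination of the nonlinearities.** We claim that
$$
|\Delta_i|\le\varepsilon\lambda^iZ_b,\qquad i\le h. \tag{19}
$$
Since $P\ge I$, we have $|e_l|\le2s\lambda^{l-1}$ and $|x_{b,l}|\le B+2s\lambda^{l-1}$. Also $\lambda\ge G\ge\Lambda\ge1$.

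Suppose first that $s\lambda^{i-1}\le B$. Both arguments of $f_{b,i}$ then lie in the ball of radius $3B$. Assumption 3(a) and (18) yield
$$
|\Delta_i|\le F(4B)\big(BZ_{b-1}+2s\lambda^{i-1}\big)\le3BF(4B)\lambda^{i-1}Z_b\le\varepsilon\lambda^iZ_b.
$$

Now suppose that $s\lambda^{i-1}>B$. Define $\hat s>0$ by $\hat s\gamma(\hat s)^{i-1}=4s\lambda^{i-1}$. By (4), (16) and the choice of $G$, we have $\lambda\ge\Lambda\gamma(4\Lambda^ns)$. It follows that
$$
\gamma(\hat s)\le\lambda/\Lambda.
$$
Indeed, otherwise $\hat s>4\Lambda^ns$, and then $\hat s\gamma(\hat s)^{i-1}>4s\lambda^{i-1}$, which contradicts the definition of $\hat s$.

In particular, $\hat s\gamma(\hat s)^{l-1}\ge4s\lambda^{l-1}$ for all $l\le i$. The premise of (3) thus holds at the level $\max\{2B,\hat s\}$. Hence
$$
|f_{b,i}|\le F(B)\max\big\{2B\gamma(2B)^n,\ 4s\lambda^i/\Lambda\big\}.
$$
The value of $f_{b,i}$ at $x^*$ has norm at most $X^*\le B$. Using $B<s\lambda^{i-1}\le s\lambda^i/\Lambda$, we obtain
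$$
|\Delta_i|\le7F(B)\gamma(2B)^n\,s\lambda^i/\Lambda\le\varepsilon\lambda^iZ_b.
$$
This proves (19).

**Step 4: the Lyapunov inequality.** Put $\pi=L/\lambda\in(0,1]$. Equations (7) and (14) can be written as
$$
\lambda^{-D}\dot X_b=\lambda(\mathcal A\eta+E+J).
$$
The $o_i$-component of $E$ is $\ell_i(o_1-\pi^i\rho)$, and its $\chi_i$-component is
$$
-\ell_i(o_1-\pi^i\rho)+\mathbf 1_{\{i=h\}}\sum_{l=1}^hk_l(1-\pi^{h+1-l})\lambda^{1-l}\chi_l.
$$
If $\pi=1$, then (15) gives $|E|\le C\omega$. For any $\pi\le1$, (8) and (15) give $|E|\le C(\omega+\dot\sigma^{1/p})$. Therefore
$$
|E|^p\le C(\omega^p+\mathbb I_b\dot\sigma).
$$

The $\chi$-components of $J$ vanish, and its $o_i$-component is $\lambda^{-i}(\Delta_i+\upsilon_i+\mathbf 1_{\{i=h\}}d_b)$. We have $1/\lambda\le B/\lambda\le\varepsilon/\Gamma(s)$. Thus (15), (18) and (19) give
$$
|J|\le C\varepsilon\big(Z_b+\omega+\dot\sigma^{1/p}+\dot\sigma/\Gamma(s)\big).
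$$

For $s>0$, define $\Theta=s^{p-2}\eta^TP(\mathcal A\eta+E+J)$. Differentiating $s$ gives
$$
\frac{s^{p-1}\dot s}{\lambda}=\Theta-\vartheta\,\frac{s^p}{\lambda}\,\frac{\dot\lambda}{\lambda}. \tag{20}
$$
By (1), Young's inequality and $\Gamma(s)\ge s^{p-1}$, there is a constant $\mu_0>0$, with the same dependence as $C$, such that
$$
\Theta\le-\mu_0s^p+C\big[\omega^p+\varepsilon(Z_b^p+\dot\sigma)+\mathbb I_b\dot\sigma\big]. \tag{21}
$$

The Lyapunov function of the block is
$$
V_b=\Phi(s,\sigma)+\frac1G,\qquad \Phi(s,\sigma)=\int_0^s\frac{\xi^{p-1}\,d\xi}{\max\{L,G\Gamma(\xi)\}}.
$$
The function $\Phi$ is locally Lipschitz and nonincreasing in $\sigma$. Its partial derivative in $s$ is continuous and equals $s^{p-1}/\lambda$ along the solution. There are two cases with $s>0$.

*Case $\mathbb I_b=0$.* Here $\lambda=L$ and $\Phi=s^p/(pL)$. Absolutely continuous functions that agree on a set have equal derivatives almost everywhere on that set. Since $\vartheta\ge-1/p$ and $\dot L\ge0$, (20) yields
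$$
\dot V_b\le\Theta-\Big(\vartheta+\frac1p\Big)\frac{s^p\dot L}{L^2}\le\Theta.
$$

*Case $\mathbb I_b=1$.* Here $\lambda=G\Gamma(s)$, so $\dot\lambda/\lambda=\dot G/G+\nu\dot s/s$. Substitution in (20) gives
$$
\frac{s^{p-1}\dot s}{\lambda}=\frac1{1+\vartheta\nu}\Big(\Theta-\vartheta\,\frac{s^p}{\Gamma(s)}\,\frac{\dot G}{G^2}\Big)\le\frac{\Theta}{1+\vartheta\nu}+\frac{\dot G}{G^2}.
$$
The last term is cancelled by the derivative of $1/G$. Hence $\dot V_b\le\Theta/(1+\vartheta\nu)$.

If in addition $\sigma>\sigma_*$, the growth of the gain gives a further decrease. In that case $\bar\sigma=\sigma$, so $L=G\Gamma(S)$ and $s>S$. Thus
$$
\Phi=\frac{S^p}{pL}+\frac1G\int_S^s\frac{\xi^{p-1}}{\Gamma(\xi)}\,d\xi.
$$
On differentiating in $\sigma$, the two terms containing $S^{p-1}S'$ cancel. Step 2 of Algorithm 1 then gives
$$
\partial_\sigma\Phi\le-\frac{S^pL'}{pL^2}\le-\frac{\Psi'(S)S'}{pG}=-(C_0+1).
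$$

Combine the two cases with (17) and (21). There are $\mu\in(0,1]$ and a constant $C$, independent of $\varepsilon$ and $C_0$, such that every choice $C_0\ge C$ gives
$$
\dot V_b\le-\mu s_b^p+C_0\big[\omega^p+\varepsilon(Z_b^p+\dot\sigma)+\mathbb I_b\dot\sigma\big]-(C_0+1)\mathbb I_b\mathbf 1_{\{\sigma>\sigma_*\}}\dot\sigma. \tag{22}
$$
This also holds almost everywhere on $\{s_b=0\}$, where $\dot V_b\le0$ and the last term vanishes. Fix $C_0\ge1$ large enough for (22) and for the following consequence of (8) and (15):
$$
\dot\sigma\le C_0\Big(\sum_{b'=1}^{n_s}s_{b'}^p+\omega^p\Big)\qquad\text{whenever all }\mathbb I_{b'}=0. \tag{23}
$$
Then fix $\varepsilon=\mu/(4nC_0^2)$.

**Step 5: completing the induction.** Sum (22) over the first $b$ blocks. The terms in $Z_{b'}^p$ are absorbed by the negative terms, and we obtain
$$
\sum_{b'\le b}\dot V_{b'}\le nC_0(\omega^p+2\dot\sigma).
$$
Since $\lambda_{b'}\ge1$, the initial value of the sum is at most $\sigma_*$. Consequently
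$$
\sum_{b'\le b}V_{b'}\le4nC_0\bar\sigma. \tag{24}
$$
As $L_{b'}(\sigma)\le L_{b'}(\bar\sigma)$, Step 3 of Algorithm 1 gives $s_{b'}\le R_{b'}$ for $b'\le b$. Hence $Z_b$, $\lambda_b$, $L_b$ and $L_b'(\sigma)$ are all at most $H_b$, and $|X_b|\le H_b^ns_b$.

By (7),
$$
r_{b+1}-x^*_{b,h+1}=o_{h+1}-\sum_{i=1}^hk_iL^{h+1-i}\chi_i.
$$
Together with (18), this gives
$$
\|z_{b+1}-z^*_{b+1}\|+|r_{b+1}-x^*_{b+1,1}|\le CB_bH_b^{2n}Z_b.
$$
Since $Z_b\le H_b$, it follows that
$$
1+c+X^*+\|z_{b+1}\|+|r_{b+1}|\le CB_bH_b^{2n+1}.
$$
Differentiating the last line of (7) gives
$$
|\dot r_{b+1}|\le CL^{n+1}(|X_b|+\omega)+CL^{n-1}L'|X_b|\dot\sigma\le CH_b^{2n+1}(Z_b+\omega+\dot\sigma).
$$
Take $C_1\ge1$ at least as large as the constants in these three estimates. Then (18) holds for $b+1$. The induction reaches $b=n_s+1$, where $z_{n_s+1}$ is the whole plant state and $r_{n_s+1}=\beta u$.

**Step 6: boundedness and convergence.** Let $V=\sum_bV_b$. When $\sigma>\sigma_*$, summing (22) gives
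$$
\dot V\le-\frac\mu2\sum_bs_b^p+nC_0\omega^p+\frac{\mu}{4C_0}\dot\sigma-\dot\sigma\sum_b\mathbb I_b.
$$
If all $\mathbb I_b$ vanish, apply (23) to the first term. Otherwise the last term is at most $-\dot\sigma$. In both cases,
$$
\dot V\le-\frac\mu{4C_0}\dot\sigma+(nC_0+1)\omega^p.
$$
If $\sigma$ ever exceeds $\sigma_*$, integrate from the last time at which $\sigma=\sigma_*$. By (24), $V\ge0$ and $\|\omega\|_p^p\le\sigma_*$, we conclude that $\sigma\le C\sigma_*$ on $[0,T)$.

The estimates of Step 5 now bound $x$, $\chi$ and $u$. Hence $T=\infty$. Moreover, $\dot\sigma\in L^1$, so (15) for the first block gives $x_1-r\in L^p$. The derivative of $x_1-r$ is the sum of a bounded function and an $L^p$ function, so $x_1-r$ is uniformly continuous. Barbalat's lemma yields $x_1(t)-r(t)\to0$. ∎
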